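\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\im}{\mathbf i}
\newcommand{\tr}{\operatorname{tr}}

\title{Detecting mixing at all lags from a single sample path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mixing statistic $\widehat E_N(n)$ of Magdziarz and Weron is meant to be read at large lags $n$, all computed from one path of length $N$. We ask whether mixing makes it small at all large lags simultaneously. For Gaussian processes it does: the statistic converges to its target $E(n)$ almost surely, uniformly over $n\le(1-\delta)N$, with no assumption on the rate of mixing. For infinitely divisible processes it need not, and we find the sharp threshold. Uniform convergence holds whenever $E(n)=o(\log\log n/\log n)$, and it fails for some mixing processes, including stable ones, with $E(n)=O(\log\log n/\log n)$. The positive results cover all square-integrable observables. For Gaussian sequences they extend Hannan's theorem on the uniform convergence of autocovariances to mixing processes with singular spectrum.
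\end{abstract}

\section{Introduction}

Let $Y=\{Y_k\}_{k\in\Z}$ be a real, strictly stationary, infinitely divisible process. We assume throughout that the L\'evy measure of $Y_0$ has no atoms in $2\pi\Z$. Put
\[
\varphi=\E e^{\im Y_0},\qquad E(n)=\E e^{\im(Y_n-Y_0)}-|\varphi|^2 .
\]
By the criterion of Rosi\'nski and \.Zak \cite{RZ}, which builds on Maruyama \cite{Mar},
\begin{equation}\label{e:crit}
Y\text{ is mixing}\iff E(n)\to0 .
\end{equation}
Magdziarz and Weron \cite{MW} turned \eqref{e:crit} into a protocol for anomalous diffusion data. From one record $Y_0,\dots,Y_N$ of the increments, compute
\begin{equation}\label{e:stat}
\widehat E_N(n)=\frac1{N-n+1}\sum_{k=0}^{N-n}e^{\im(Y_{k+n}-Y_k)}-\Big|\frac1{N+1}\sum_{k=0}^Ne^{\im Y_k}\Big|^2
\end{equation}
and check whether it is close to zero for large $n$ (see also \cite{LG}). Zhang and Didier \cite{ZD} studied the limit law of $\widehat E_N(n)$ for fixed $n$ and Gaussian processes with fractional memory. They left open the non-Gaussian case and the limit law when $n$ grows with $N$.

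Mixing, however, is a statement about all large lags, and the protocol amounts to looking at the graph of $n\mapsto\widehat E_N(n)$. This raises a more basic question: \emph{if $Y$ is mixing, does the graph look mixing?} Precisely, is it true that, for $0<\delta<1$,
\begin{equation}\label{e:U}
\max_{0\le n\le(1-\delta)N}\big|\widehat E_N(n)-E(n)\big|\to0\quad\text{a.s.},\qquad N\to\infty\,?
\end{equation}
The ergodic theorem handles each fixed lag. It does not prevent the path from nearly repeating itself after a random lag comparable to $N$. Such a repetition would appear as a tall peak in the graph, and it would be read as evidence against mixing.

To our knowledge, this question has not been considered. The closest results concern sample autocovariances. Hannan \cite{Han} proved their almost sure convergence, uniformly in the lag, for ergodic, purely nondeterministic processes with finite variance. Rates were obtained under stronger assumptions by An, Chen and Hannan \cite{ACH}, and by Xiao and Wu \cite{XW}, who treat all lags for causal functions of i.i.d.\ variables with summable dependence coefficients. These hypotheses force a Gaussian process to have a spectral density. A mixing Gaussian process, by contrast, may have singular spectrum, and then it is determined by its remote past.

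We answer the question in terms of $E(n)$ alone; see Table \ref{t:main}. In the Gaussian case mixing is enough, however slow it is. Once jumps are allowed there is a critical rate. It is $\log\log n/\log n$, and not the rate $1/\log n$ familiar from Berman's condition for Gaussian maxima \cite{Ber}.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
process & assumption & property \eqref{e:U} & reference\\
\midrule
Gaussian & $E(n)\to0$ & holds & Theorem \ref{t:pos}\\
Gaussian & ergodicity only & fails generically & Proposition \ref{p:generic}\\
infinitely divisible & $E(n)=o(\log\log n/\log n)$ & holds & Theorem \ref{t:pos}\\
infinitely divisible & $E(n)=O(\log\log n/\log n)$ & can fail & Theorem \ref{t:neg}\\
\bottomrule
\end{tabular}
\caption{Convergence of $\widehat E_N(n)$ uniformly in the lag.}\label{t:main}
\end{table}

Section \ref{s:back} sets up the notation. Section \ref{s:main} states the results and discusses what they mean for data analysis, and Section \ref{s:concl} lists open problems. Appendix \ref{s:tools} records the inequalities we quote, and Appendix \ref{s:proofs} contains the proofs.

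\section{Background}\label{s:back}

We use three ingredients: the Poisson representation of $Y$, a weighted form of the deviation in \eqref{e:U}, and a description of the times at which a Poisson point is visible.

\subsection{Infinitely divisible sequences}

We may assume (see \cite{Mar,Sam}) that
\begin{equation}\label{e:rep}
Y_k=c+G_k+\int x_k\,\big[\Pi(dx)-1_{\{|x_k|\le1\}}\nu(dx)\big].
\end{equation}
Here $G$ is a centered stationary Gaussian sequence with autocovariance $\gamma(n)=\int_{\R/\Z}e^{2\pi\im n\theta}\mu(d\theta)$, and $\Pi$ is an independent Poisson random measure on $\R^\Z$. Its intensity $\nu$ is $\sigma$-finite and invariant under the shift $T$. We call the points of $\Pi$ \emph{particles} and count them with multiplicity. The L\'evy measure of $Y_0$ is denoted by $\rho$.

The L\'evy--Khintchine formula gives $\varphi\ne0$ and
\[
1+\frac{E(n)}{|\varphi|^2}=\exp\Big\{\gamma(n)+\int(e^{\im x_n}-1)(e^{-\im x_0}-1)\,\nu(dx)\Big\}.
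\]
Let $\tau(n)=\int(1-\cos x_0)(1-\cos x_n)\,\nu(dx)\ge0$. Taking moduli, we obtain
\begin{equation}\label{e:sigma}
\sigma(n):=\log\Big|1+\frac{E(n)}{|\varphi|^2}\Big|=\gamma(n)+\tau(n)+\int\sin x_0\sin x_n\,\nu(dx).
\end{equation}
Each of the three summands is a real positive definite sequence.

\subsection{Weighted lagged averages}

Fix an integer $r\ge0$ and real numbers $a_s,b_s$, $|s|\le r$. For $y\in\R^\Z$, let
\[
\Phi_{n,k}(y)=\exp\Big\{\im\sum_{|s|\le r}(a_sy_{k+n+s}+b_sy_{k+s})\Big\}.
\]
A \emph{weight} is a complex array $v=(v_{n,k})$ with $|v_{n,k}|\le1$. For a stationary process $X$, put
\[
\Delta_N(X;v)=\max_{0\le n\le N}\frac1N\Big|\sum_{k=0}^{N-n}v_{n,k}\big(\Phi_{n,k}(X)-\E\Phi_{n,k}(X)\big)\Big| .
\]
This involves only the coordinates in $W_N=\{-r,\dots,N+r\}$. Weights allow us to separate independent summands. Indeed, $\Phi_{n,k}(y+y')=\Phi_{n,k}(y)\Phi_{n,k}(y')$, so for independent $X$ and $X'$,
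\begin{equation}\label{e:split}
\Delta_N(X+X';v)\le\Delta_N\big(X;v\,\Phi(X')\big)+\Delta_N\big(X';v\,\E\Phi(X)\big),
\end{equation}
where arrays are multiplied entrywise.

\subsection{Visible jumps}\label{s:jumps}

Fix $0<\epsilon<1$ and let $D=\{u\in\R:1-\cos u>\epsilon\}$. Define
\[
x^D_k=x_k1_{\{x_k\in D\}},\qquad J_k=\sum_{x\in\Pi}x^D_k .
\]
The sum is finite because $\rho(D)<\infty$. A particle $x$ is \emph{visible} on the set
\[
S(x)=\{k\in\Z:\ x_{k+s}\in D\text{ for some }|s|\le r\}.
\]
It affects $\Phi_{n,k}(J)$ only if $k$ or $k+n$ belongs to $S(x)$. We write
\[
\kappa(n)=\nu\{x:\ 0,n\in S(x)\},\qquad m=\kappa(0)<\infty,\qquad d(x)=\frac1N\#\big(S(x)\cap[0,N]\big).
\]

\section{Main results}\label{s:main}

\subsection{Convergence of $\widehat E_N(n)$ uniformly in the lag}

The first theorem gives the positive answers. Its second conclusion shows that they do not depend on the particular observable $e^{\im Y_0}$.

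\begin{theorem}\label{t:pos}
Suppose that either
\begin{itemize}
\item[$(a)$] $Y$ is Gaussian and $E(n)\to0$, or
\item[$(b)$] $E(n)=o(\log\log n/\log n)$.
\end{itemize}
Then:
\begin{itemize}
\item[$(i)$] \eqref{e:U} holds for every $0<\delta<1$;
\item[$(ii)$] for all measurable $f,g:\R^\Z\to\mathbb C$ with $f(Y),g(Y)\in L^2$, almost surely,
\begin{equation}\label{e:fg}
\max_{0\le n\le N}\frac1N\Big|\sum_{k=0}^{N-n}\Big(f(T^{k+n}Y)g(T^kY)-\E\big[f(T^nY)g(Y)\big]\Big)\Big|\to0 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{example}
Let $Y$ be centered Gaussian with $\gamma(n)\to0$. Take $f(y)=g(y)=y_0$ in \eqref{e:fg}. Since $\max_{n\le N}n|\gamma(n)|=o(N)$,
\[
\max_{0\le n\le N}\Big|\frac1N\sum_{k=0}^{N-n}Y_{k+n}Y_k-\gamma(n)\Big|\to0\quad\text{a.s.}
\]
This is Hannan's conclusion. It now also covers the singular spectral measures whose Fourier coefficients tend to zero (see \cite{Lyo}).
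\end{example}

\begin{example}
Condition $(b)$ holds for every infinitely divisible model in which $E(n)$ decays like a power of $n$. No moments and no moving average representation are required.
\end{example}

The second theorem shows that $o$ cannot be replaced by $O$ in $(b)$. The failure is almost as large as possible: at some large lag, the statistic nearly returns to $E(0)$, the value that indicates complete dependence.

\begin{theorem}\label{t:neg}
Fix $\varepsilon>0$ and an infinitely divisible law with no Gaussian component, whose L\'evy measure is nonzero and has no atoms in $2\pi\Z$. There is a mixing stationary infinitely divisible process $Y$ with this marginal law such that
\[
0\le E(n)=O\Big(\frac{\log\log n}{\log n}\Big),
\]
and such that, for some deterministic $N_j\to\infty$ and random lags $n_j\in(N_j/4,N_j/2]$,
\[
\limsup_{j\to\infty}\big|\widehat E_{N_j}(n_j)-E(0)\big|\le\varepsilon\quad\text{a.s.}
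\]
Here $E(0)=1-|\varphi|^2>0$. If the marginal law is symmetric $\alpha$-stable, $0<\alpha<2$, then so is the process.
\end{theorem}

\begin{remark}\label{r:twin}
The process of Theorem \ref{t:neg} has $E(n)=|\varphi|^{2(1-\chi(n))}-|\varphi|^2$ for a positive definite sequence $\chi$ with $\chi(0)=1$. The Gaussian process with autocovariance $-2\chi(n)\log|\varphi|$ has exactly the same function $E$, and it satisfies \eqref{e:U}. Thus, at the critical rate, $E$ no longer determines whether its own estimator converges uniformly.
\end{remark}

Theorem \ref{t:pos} follows from two propositions, one for each part of \eqref{e:rep}. In the Gaussian part, concentration of measure controls all $N$ lags at once, provided that every arc of length $1/N$ has spectral mass $o(1/\log N)$. This proviso can fail. But there are only about $\log N$ offending arcs, and if they carried much mass, Dirichlet's approximation theorem would produce large lags at which $\gamma$ is not small. This is why no rate is needed.

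\begin{proposition}\label{p:G}
If $\gamma(n)\to0$, then $\Delta_N(G;v^{(N)})\to0$ a.s.\ for every sequence of deterministic weights $v^{(N)}$.
\end{proposition}

For the jump part, the critical rate has the following heuristic explanation. If $E(n)$ is of order $1/w$, the record can be dominated by about $w$ particles, each visible a fraction $1/w$ of the time. A fixed proportion of them recur at a given lag with probability about $w^{-cw}$. There are $N$ lags to try, and the balance $w\log w\approx\log N$ gives $1/w\approx\log\log N/\log N$.

\begin{proposition}\label{p:J}
Under condition $(b)$, $\Delta_N(J;1)\to0$ a.s.
\end{proposition}

\begin{remark}
The proof of Theorem \ref{t:pos} treats the two parts separately. It therefore applies without change to the sum of independent processes of types $(a)$ and $(b)$.
\end{remark}

Finally, mixing cannot be weakened to ergodicity in $(a)$. Give the weak topology to the set of symmetric probability measures on $\R/\Z$.

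\begin{proposition}\label{p:generic}
For a residual set of spectral measures, the centered Gaussian process $Y$ is ergodic and
\[
\limsup_{N\to\infty}\P\Big(\max_{0\le n\le N/2}|\widehat E_N(n)-E(n)|>\tfrac1{10}\Big)=1 .
\]
\end{proposition}

\subsection{Discussion: reading the graph of $\widehat E_N$}

Let $M_N(n_0)=\max_{n_0\le n\le N/2}|\widehat E_N(n)|$ be the height of the tallest peak beyond lag $n_0$. For an ergodic process, the ergodic theorem gives $\liminf_NM_N(n_0)\ge\sup_{n\ge n_0}|E(n)|$ a.s. Together with Theorem \ref{t:pos}, this yields a version of \eqref{e:crit} that refers to one path only.

\begin{corollary}\label{c:path}
An ergodic Gaussian process is mixing if and only if
\[
\lim_{n_0\to\infty}\limsup_{N\to\infty}M_N(n_0)=0\quad\text{a.s.}
\]
\end{corollary}

Under the hypotheses of Theorem \ref{t:pos}, one may therefore choose the lag after looking at the data without losing consistency. For ergodic stable processes, the ``only if'' part of Corollary \ref{c:path} is false. In that class, tall peaks at large lags can keep appearing as the record grows, even though the process is mixing. These statements are asymptotic. They give no error margins, and the sample sizes $N_j$ in Theorem \ref{t:neg} grow extremely fast.

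\section{Conclusion and open problems}\label{s:concl}

One path of a mixing Gaussian process displays its mixing at all lags up to a fixed fraction of the record. The same holds for infinitely divisible processes when $E(n)=o(\log\log n/\log n)$, and this rate is optimal. It would be interesting
\begin{itemize}
\item[$(i)$] to characterize the non-mixing spectral measures whose Gaussian processes satisfy \eqref{e:U};
\item[$(ii)$] to find the rate of convergence in \eqref{e:U} for a given decay of $E(n)$;
\item[$(iii)$] to decide whether a counterexample exists among stable processes whose underlying nonsingular flow is ergodic.
\end{itemize}

\appendix

\section{Concentration and comparison inequalities}\label{s:tools}

\begin{theorem}[Gaussian concentration; {\cite[Theorem 5.6]{BLM}}]\label{t:gauss}
Let $X$ be a centered Gaussian vector whose covariance matrix has operator norm at most $V$. Let $F$ be real and $L$-Lipschitz for the Euclidean norm. Then $\P(|F(X)-\E F(X)|>s)\le2\exp\{-s^2/(2L^2V)\}$.
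\end{theorem}

\begin{theorem}[Wu; {\cite[Proposition 3.1]{Wu}}, see also \cite{BP}]\label{t:wu}
Let $\xi$ be a Poisson random measure with intensity $\nu$, and let $F(\xi)$ be real and integrable. Suppose that $D_xF(\xi)=F(\xi+\delta_x)-F(\xi)$ always satisfies $|D_xF|\le\beta$ and $\int(D_xF)^2\nu(dx)\le V$. Then
\[
\P(|F-\E F|>s)\le2\exp\Big\{-\frac s{2\beta}\log\Big(1+\frac{\beta s}V\Big)\Big\}.
\]
\end{theorem}

\begin{theorem}[Contraction; {\cite[Theorem 4.12]{LT}}]\label{t:contr}
Let $\phi:\R\to\R$ be $1$-Lipschitz with $\phi(0)=0$, let $U\subset\R^q$ be bounded, and let $\varepsilon_i$ be independent symmetric signs. Then
$\E\sup_{u\in U}|\sum_i\varepsilon_i\phi(u_i)|\le2\,\E\sup_{u\in U}|\sum_i\varepsilon_iu_i|$.
\end{theorem}

\section{Proofs}\label{s:proofs}

Throughout, $N$ is large and constants do not depend on $N$ or $n$.

\subsection{The Gaussian part}

The first lemma is a quantitative form of a classical argument from the theory of sets of uniqueness, associated with Salem and Kahane \cite{Kah}.

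\begin{lemma}\label{l:arcs}
Suppose $\gamma(n)\to0$, and let $C>0$. Then $\sup_B\mu(B)\to0$ as $N\to\infty$, where $B$ ranges over unions of at most $C\log N$ arcs of length $1/N$.
\end{lemma}

\begin{proof}
Write $|\cdot|_\Z$ for the distance to the nearest integer. Fix integers $H\ge2$ and $n_0\ge1$, and let $q=\lfloor\log N/(2\log4H)\rfloor$. First let $B$ consist of at most $q$ arcs, with centers $\theta_i$. By Dirichlet's theorem there is $1\le n'\le(4H)^q\le\sqrt N$ such that $|n'n_0\theta_i|_\Z\le1/(4H)$ for all $i$. With $n=n'n_0$,
\[
|n\theta|_\Z\le\frac1{4H}+\frac{n_0}{\sqrt N}\le\frac1{2H},\qquad\theta\in B.
\]
The Fej\'er kernel $K_H(t)=\sum_{|j|<H}(1-|j|/H)e^{2\pi\im jt}$ is nonnegative, and it is at least $4H/\pi^2$ when $|t|_\Z\le1/(2H)$. Hence
\[
\mu(B)\le\frac{\pi^2}{4H}\int K_H(n\theta)\,\mu(d\theta)\le\frac{\pi^2}4\Big(\frac{\gamma(0)}H+\sup_{l\ge n_0}|\gamma(l)|\Big).
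\]
A union of at most $C\log N$ arcs splits into at most $3C\log(4H)+1$ such sets. Now let $N\to\infty$, then $n_0\to\infty$, and then $H\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:G}]
Partition the circle into $N$ arcs $I$ of length $1/N$, centered at the points $j/N$. For fixed $\eta>0$, at most $\gamma(0)\eta^{-1}\log N$ of them have $\mu(I)>\eta/\log N$. By Lemma \ref{l:arcs} and a diagonal argument, there are positive $\eta_N\to0$ such that the union $B_N$ of the arcs with $\mu(I)>\eta_N/\log N$ satisfies $\mu(B_N)\to0$.

Since $\mu$ is symmetric and atomless, $B_N$ is symmetric up to a null set. Splitting the spectral representation of $G$ gives $G=G'+G''$. Here $G'$ and $G''$ are independent real stationary Gaussian sequences, depending on $N$, with spectral measures $\mu|_{B_N^c}$ and $\mu|_{B_N}$.

Let $p(\theta)=\sum_{k\in W_N}c_ke^{2\pi\im k\theta}$. We have $\sup_I|p|^2\le N\int_I|p|^2+2\int_I|pp'|$ and $\|p'\|_2\le4\pi N\|p\|_2$. Summing over the arcs,
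\[
\E\Big|\sum_{k\in W_N}c_kG'_k\Big|^2=\int_{B_N^c}|p|^2d\mu\le\frac{27N\eta_N}{\log N}\sum_k|c_k|^2 .
\]
Put $\langle y,z\rangle_N=N^{-1}\sum_{k\in W_N}y_kz_k$, with norm $\|\cdot\|_N$. By Theorem \ref{t:gauss}, if $F$ is real and $L$-Lipschitz for this norm, then
\begin{equation}\label{e:conc}
\P\big(|F(G')-\E F(G')|>s\big)\le2N^{-s^2/(54L^2\eta_N)} .
\end{equation}
For fixed $s$ and $L$, this decays faster than any power of $N$.

The maps $y\mapsto N^{-1}\sum_{k=0}^{N-n}v^{(N)}_{n,k}\Phi_{n,k}(y)$ are $L$-Lipschitz with $L=\sqrt2\sum_s(|a_s|+|b_s|)$. Apply \eqref{e:conc} to their real and imaginary parts. A union bound over $n$ and the Borel--Cantelli lemma give $\Delta_N(G';v^{(N)})\to0$ a.s. Moreover,
\[
\Delta_N(G;v^{(N)})\le\Delta_N(G';v^{(N)})+L\big(\|G''\|_N+\E\|G''\|_N\big),
\]
and $\E\|G''\|_N^2\le2\mu(B_N)\to0$.

It remains to show that $\|G''\|_N\to0$ almost surely. We have no rate for $\mu(B_N)$, so we use the ergodic theorem, which gives $\|G\|_N^2\to\gamma(0)$ a.s. Next, $\E\|G'\|_N^2\to\gamma(0)$. By \eqref{e:conc} with $F=\|\cdot\|_N$, the variance of $\|G'\|_N$ tends to zero and $\|G'\|_N^2\to\gamma(0)$ a.s. Finally, let $\xi_N=\langle G',G''\rangle_N/\|G''\|_N$, with $0/0=0$. Applying \eqref{e:conc} conditionally on $G''$ shows that $\xi_N\to0$ a.s. Therefore,
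\[
\big(\|G''\|_N+\xi_N\big)^2=\|G\|_N^2-\|G'\|_N^2+\xi_N^2\to0\quad\text{a.s.}\qedhere
\]
\end{proof}

\subsection{The jump part}

In this subsection we assume condition $(b)$. The first step transfers the decay of $E$ to $\kappa$. Since the summands in \eqref{e:sigma} may cancel at individual lags, we use positive definiteness in place of a pointwise comparison.

\begin{lemma}\label{l:kappa}
We have $\gamma(n)\to0$, and
\begin{gather}
\bar\kappa_N:=\frac1{N^2}\sum_{k,l=0}^N\kappa(k-l)=o\Big(\frac{\log\log N}{\log N}\Big),\label{e:K1}\\
\frac1{N^2}\sum_{k,l=0}^N\kappa(k-l)^2=O\big((\log N)^{-7/4}\big),\label{e:K2}\\
\#\big\{0\le n\le N:\ \kappa(n)>(\log N)^{-1/5}\big\}\le e^{2\sqrt{\log N}} .\label{e:K3}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{e:sigma}, $\sigma(n)=o(\log\log n/\log n)$, and both $\sigma-\gamma$ and $\sigma-\tau$ are positive definite. Hence $\mu$ has a bounded density with respect to the spectral measure of $\sigma$. Approximating this density in $L^1$ by trigonometric polynomials shows that $\gamma(n)\to0$.

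By the definition of $D$,
\begin{equation}\label{e:kt}
\kappa(n)\le\epsilon^{-2}\sum_{|s|,|s'|\le r}\tau(n+s-s').
\end{equation}
The matrices $A=(\tau(k-l))$ and $B=(\sigma(k-l))$, indexed by $W_N$, satisfy $0\le A\le B$ as quadratic forms. So the sum of the entries of $A$ is at most that of $B$, and $\tr A^2\le\tr B^2$. By \eqref{e:kt} and $\tau\ge0$, the left-hand sides of \eqref{e:K1} and \eqref{e:K2} are bounded, respectively, by
\[
\frac C{N^2}\sum_{k,l\in W_N}\sigma(k-l)\qquad\text{and}\qquad\frac C{N^2}\sum_{k,l\in W_N}\sigma(k-l)^2 .
\]
The terms with $|k-l|\le\sqrt N$ contribute $O(N^{-1/2})$. In the others, $\sigma(k-l)=o(\log\log N/\log N)$ uniformly. This proves \eqref{e:K1} and \eqref{e:K2}.

If $\kappa(n)>(\log N)^{-1/5}$, then \eqref{e:kt} gives $\tau(n+s)>\zeta:=c_0(\log N)^{-1/5}$ for some $|s|\le2r$, where $c_0>0$ is a constant. Let $L=\lceil e^{\sqrt{\log N}}\rceil$, and let $n_1,\dots,n_q$ be integers at mutual distance at least $L$ with $\tau(n_i)>\zeta$. The Cauchy--Schwarz inequality in $L^2(\nu)$ and the positive definiteness of $\sigma-\tau$ give
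\[
q^2\zeta^2\le\Big(\sum_i\tau(n_i)\Big)^2\le\tau(0)\sum_{i,j}\tau(n_i-n_j)\le\tau(0)\Big(q\sigma(0)+q^2\sup_{n\ge L}|\sigma(n)|\Big).
\]
The supremum is $O(\log\log N/\sqrt{\log N})=o(\zeta^2)$, so $q=O(\zeta^{-2})$. Thus only $O(L\zeta^{-2})$ integers have $\tau>\zeta$, which implies \eqref{e:K3}.
\end{proof}

By \eqref{e:K1}, we can choose $\beta=\beta_N$ such that
\begin{equation}\label{e:beta}
\beta\ge\frac1{\log N},\qquad\bar\kappa_N=o(\beta),\qquad\beta=o\Big(\frac{\log\log N}{\log N}\Big).
\end{equation}
Particles with $d(x)=0$ play no role. Call the others \emph{light} if $d(x)\le\beta$ and \emph{heavy} otherwise, and denote these two sets by $\mathcal L$ and $\mathcal H$. Both have finite measure. Since $\int d(x)^2\nu(dx)=\bar\kappa_N$,
\begin{equation}\label{e:heavy}
\int_{\mathcal H}d(x)\,\nu(dx)\le\bar\kappa_N/\beta\to0 .
\end{equation}
For $t>0$, let $\Pi^t$ be a Poisson random measure with intensity $t\nu$, and let $I_t(q)=\int q\,d\Pi^t-t\int q\,d\nu$.

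\begin{lemma}\label{l:max}
Fix $C_0>0$ and $0<t\le1$. Let $\mathcal Q$ be a family of real functions, supported on $\mathcal L$ and bounded by $C_0\beta$. Suppose that either
\begin{itemize}
\item[$(1)$] $\#\mathcal Q\le N+1$ and $\int q^2d\nu\le C_0\beta(\log N)^{-1/5}$ for all $q\in\mathcal Q$, or
\item[$(2)$] $\#\mathcal Q\le e^{2\sqrt{\log N}}$ and $\int q^2d\nu\le C_0\beta$ for all $q\in\mathcal Q$.
\end{itemize}
Then $\E\max_{q\in\mathcal Q}|I_t(q)|\to0$, uniformly over such families.
\end{lemma}

\begin{proof}
Fix $s_0>0$. By Theorem \ref{t:wu}, $\P(|I_t(q)|>s)\le2e^{-s\Lambda}$ for $s\ge s_0$, where
\[
\Lambda=\frac{\log(1+s_0(\log N)^{1/5})}{2C_0\beta}\ \text{ in case }(1),\qquad\Lambda=\frac{\log(1+s_0)}{2C_0\beta}\ \text{ in case }(2).
\]
By \eqref{e:beta}, $\Lambda/\log N\to\infty$ in the first case and $\Lambda/\sqrt{\log N}\to\infty$ in the second. Hence $\E\max|I_t(q)|\le s_0+2\#\mathcal Q\,e^{-s_0\Lambda}/\Lambda=s_0+o(1)$.
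\end{proof}

The next lemma is the main estimate. A direct use of Theorem \ref{t:wu} would miss the factor $\log\log N$, because a few directions can have large variance. We treat those directions by contraction, which needs no union bound. For vectors indexed by $\{0,\dots,N\}$, write $\langle y,z\rangle=N^{-1}\sum_ky_kz_k$.

\begin{lemma}\label{l:lin}
Fix $0<t\le1$. Let $h(x)=(h_k(x))_{k=0}^N$ be measurable with $|h_k(x)|\le2\cdot1_{\{k\in S(x)\}}$. Let $\mathcal V$ be a set of at most $N+1$ vectors whose entries have modulus at most $1$. Then $\E\max_{v\in\mathcal V}|I_t(\langle v,h\rangle)|\to0$, uniformly over such $h$ and $\mathcal V$.
\end{lemma}

\begin{proof}
We may assume that $h$ and the vectors $v$ are real and that $|h_k(x)|\le1_{\{k\in S(x)\}}$. Then $|\langle v,h(x)\rangle|\le d(x)$. By \eqref{e:heavy}, heavy particles contribute $o(1)$, so we may also assume that $h$ vanishes off $\mathcal L$.

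Define a positive semidefinite operator by $\Gamma y=\int\langle y,h\rangle h\,d\nu$. Its matrix entries are bounded in modulus by $\kappa(k-l)/N$, so \eqref{e:K2} gives $\tr\Gamma^2=O((\log N)^{-7/4})$. Let $P$ be the orthogonal projection onto its eigenspaces with eigenvalues above $(\log N)^{-3/2}$. Since $\|v\|^2\le2$,
\begin{gather}
\int\|Ph\|^2d\nu=\tr(P\Gamma)\le(\log N)^{3/2}\tr\Gamma^2\to0,\label{e:top}\\
\int\langle v,h-Ph\rangle^2d\nu\le2(\log N)^{-3/2}\le2\beta(\log N)^{-1/2}.\label{e:rest}
\end{gather}
Let $\phi(u)=\max\{-\beta,\min\{u,\beta\}\}$. As $|\langle v,h\rangle|\le\beta$, we can write
\[
\langle v,h\rangle=\phi(\langle v,Ph\rangle)+\psi_v,\qquad|\psi_v|\le\min\{2\beta,\ |\langle v,h-Ph\rangle|\}.
\]
By \eqref{e:rest} and Lemma \ref{l:max}$(1)$, $\E\max_v|I_t(\psi_v)|\to0$.

For the other term, replace the compensator by an independent copy of $\Pi^t$, using Jensen's inequality. The difference of the two copies is distributed as $\Pi^{2t}$ with independent symmetric signs $\varepsilon_x$. By Theorem \ref{t:contr} and \eqref{e:top},
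\begin{align*}
\E\max_v\big|I_t\big(\phi(\langle v,Ph\rangle)\big)\big|
&\le\E\max_v\Big|\sum_{x\in\Pi^{2t}}\varepsilon_x\phi(\langle v,Ph(x)\rangle)\Big|\\
&\le2\sqrt2\,\E\Big\|\sum_{x\in\Pi^{2t}}\varepsilon_xPh(x)\Big\|\le4\Big(\int\|Ph\|^2d\nu\Big)^{1/2}\to0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:J}]
Let $J^t=\sum_{x\in\Pi^t}x^D$ and
\[
\omega(t)=\limsup_{N\to\infty}\ \sup_v\ \E\Delta_N(J^t;v),
\]
where the supremum is over deterministic weights. The process $J$ is distributed as a sum of $L$ independent copies of $J^{1/L}$. By \eqref{e:split} and conditioning, $\omega(1)\le L\,\omega(1/L)$ for every integer $L\ge1$. Steps 1 and 2 show that
\begin{equation}\label{e:t2}
\omega(t)\le24m^2t^2,\qquad0<t\le1.
\end{equation}
It follows that $\omega(1)=0$.

\emph{Step 1: one-particle terms.} Let $h_k(x)=\exp\{\im\sum_sa_sx^D_{k+s}\}-1$, and define $h'_k$ likewise with $b$ in place of $a$. Both are bounded in modulus by $2\cdot1_{\{k\in S(x)\}}$. Put
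\[
z_{n,k}(x)=\Phi_{n,k}(x^D)-1=h_{k+n}(x)+h'_k(x)+h_{k+n}(x)h'_k(x).
\]
Define the remainder $\varrho_{n,k}$ by
\[
\Phi_{n,k}(J^t)=\prod_{x\in\Pi^t}\big(1+z_{n,k}(x)\big)=1+\sum_{x\in\Pi^t}z_{n,k}(x)+\varrho_{n,k}.
\]
After weighting, averaging over $k$ and centering, the sum over particles becomes $I_t(N^{-1}\sum_kv_{n,k}z_{n,k})$. Lemma \ref{l:lin} applies to the parts coming from $h_{k+n}$ and $h'_k$, with one vector for each lag. The last part is $I_t(q_n)$, where
\[
q_n=\frac1N\sum_{k=0}^{N-n}v_{n,k}h_{k+n}h'_k,\qquad|q_n(x)|\le4d(x),\qquad\int|q_n|\,d\nu\le8\kappa(n).
\]
Heavy particles contribute $o(1)$ by \eqref{e:heavy}. On $\mathcal L$ we have $|q_n|\le4\beta$ and $\int_{\mathcal L}|q_n|^2d\nu\le32\beta\kappa(n)$. Apply Lemma \ref{l:max} to real and imaginary parts, using case $(2)$ for the lags counted in \eqref{e:K3} and case $(1)$ for the others. We conclude that, uniformly in $v$,
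\begin{equation}\label{e:one}
\E\max_n\Big|I_t\Big(\frac1N\sum_{k=0}^{N-n}v_{n,k}z_{n,k}\Big)\Big|\to0 .
\end{equation}

\emph{Step 2: the remainder.} Let $M_{n,k}$ be the number of particles of $\Pi^t$ visible at $k$ or at $k+n$. Then $\varrho_{n,k}=0$ if $M_{n,k}\le1$, and $|\varrho_{n,k}|\le2+2M_{n,k}\le3M_{n,k}$ otherwise.

We use the standard decoupling device of random coloring (see \cite{dG}). Color each particle red or blue by a fair coin. The two colors form independent Poisson random measures with intensity $t\nu/2$. Let $A^{\rm red}_k$ and $A^{\rm blue}_k$ count the particles of each color visible at $k$, and let $w_{n,k}=1_{\{A^{\rm blue}_k+A^{\rm blue}_{k+n}\ge1\}}$. If $M_{n,k}\ge2$, each of the $M_{n,k}$ particles has probability at least $1/4$ of being red while another one is blue. Hence
\[
|\varrho_{n,k}|\le12\,\E\big[(A^{\rm red}_k+A^{\rm red}_{k+n})\,w_{n,k}\ \big|\ \Pi^t\big].
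\]
Condition on the blue particles, and apply Lemma \ref{l:lin} to the red ones with the functions $1_{\{k\in S(x)\}}$. This replaces each red count by its mean $tm/2$, with error $o(1)$. Since $\sum_{k=0}^{N-n}w_{n,k}\le2\sum_{k=0}^NA^{\rm blue}_k$, we obtain
\[
\E\max_n\frac1N\sum_{k=0}^{N-n}|\varrho_{n,k}|\le12\,tm\,\E\max_n\frac1N\sum_{k=0}^{N-n}w_{n,k}+o(1)\le12t^2m^2+o(1).
\]
Centering at most doubles this bound. Together with \eqref{e:one}, this proves \eqref{e:t2}.

\emph{Step 3: almost sure convergence.} Write $\Delta_N(J;1)=F_N(\Pi)$, regarding the centering terms as fixed constants. We have shown that $\E F_N(\Pi)\to0$. Adding a particle $x$ changes $F_N$ by at most $4d(x)$. Thus
\[
|F_N(\Pi)-F_N(\Pi|_{\mathcal L})|\le4H_N,\qquad H_N:=\int_{\mathcal H}d(x)\,\Pi(dx).
\]
By \eqref{e:heavy}, $\E H_N\to0$, and so $\E F_N(\Pi|_{\mathcal L})\to0$.

Apply Theorem \ref{t:wu} to $F_N(\Pi|_{\mathcal L})$ and to $L_N:=\int_{\mathcal L}d(x)\,\Pi(dx)$. Their add-one differences are at most $4\beta$, with squared integrals at most $16\bar\kappa_N\le16\beta$. Each therefore deviates from its mean by more than $s$ with probability at most $2e^{-c(s)/\beta}$, where $c(s)>0$. By \eqref{e:beta}, these bounds are summable along $N=N_j:=\lceil e^{\sqrt j}\rceil$. Along this sequence, $F_N(\Pi|_{\mathcal L})\to0$ and $L_N\to m$ a.s.

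Now $L_N+H_N=N^{-1}\sum_{k=0}^N\#\{x\in\Pi:k\in S(x)\}$ is an average of a stationary sequence with mean $m$, and its variance is $\bar\kappa_N\to0$. By the ergodic theorem it tends to $m$ a.s. Hence $H_{N_j}\to0$, and so $\Delta_{N_j}(J;1)\to0$ a.s. Finally, $N_{j+1}/N_j\to1$, and for $N_j\le N\le N_{j+1}$,
\[
N\Delta_N(J;1)\le N_{j+1}\Delta_{N_{j+1}}(J;1)+2(N_{j+1}-N).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:pos}}

Under either hypothesis, $\gamma(n)\to0$. Under $(a)$, $J=0$. By \eqref{e:split},
\[
\Delta_N(G+J;1)\le\Delta_N(G;\Phi(J))+\Delta_N(J;1),
\]
because $\E\Phi_{n,k}(G)$ does not depend on $k$. The right-hand side tends to zero a.s.\ by Proposition \ref{p:G}, applied conditionally on $J$, and Proposition \ref{p:J}.

From \eqref{e:rep}, $Y=G+J+R+c_\epsilon$, where $c_\epsilon$ is a constant and $R$ is the stationary process
\[
R_k=\int x_k1_{\{x_k\notin D\}}\big[\Pi(dx)-1_{\{|x_k|\le1\}}\nu(dx)\big].
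\]
As $\epsilon\downarrow0$, the sets $D^c$ decrease to $2\pi\Z$, so $\int_{D^c}\min\{1,u^2\}\rho(du)\to0$. Hence $R_0\to0$ in probability. The constant $c_\epsilon$ does not affect $\Delta_N$, and for some $C$ independent of $\epsilon$,
\[
\Delta_N(Y;1)\le\Delta_N(G+J;1)+\frac CN\sum_{k\in W_N}\big(\min\{1,|R_k|\}+\E\min\{1,|R_k|\}\big).
\]
By the ergodic theorem, $\E\limsup_N\Delta_N(Y;1)\le2C\,\E\min\{1,|R_0|\}$. Letting $\epsilon\to0$ gives $\Delta_N(Y;1)\to0$ a.s.

This proves \eqref{e:fg} when $f$ and $g$ are exponentials $y\mapsto\exp\{\im\sum_{|s|\le r}a_sy_s\}$, and hence when they are linear combinations of such exponentials. These combinations are dense in $L^2$ of the law of $Y$. For general $f$ and $g$, let $Q(f,g)$ be the expectation of the upper limit of the left-hand side of \eqref{e:fg}. It is subadditive in each argument. The Cauchy--Schwarz inequality and the ergodic theorem give $Q(f,g)\le2\|f\|_2\|g\|_2$. Hence $Q\equiv0$, which is $(ii)$.

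For $(i)$, take $f(y)=e^{\im y_0}$ and $g(y)=e^{-\im y_0}$, and note that $N-n+1\ge\delta N$. This handles the first term of \eqref{e:stat}. The case $g=1$, $n=0$ shows that the second term tends to $|\varphi|^2$. \qed

\subsection{Proof of Theorem \ref{t:neg}}

On each of a sequence of scales, we make every particle periodic with its own random prime period. A given lag is divisible by few of the available primes, so the process is mixing. But the record contains few particles, so they have a common period shorter than the record. The use of random parameters in a block construction to obtain mixing goes back to Ornstein \cite{Orn}.

Let $\rho$ be the given L\'evy measure. Choose $0<\eta<1$ with $\int_{|u|\le\eta}u^2\rho(du)\le(\varepsilon/4)^2$. In this subsection, put $m=\rho\{|u|>\eta\}$ and $K=\lceil m\rceil+1$. Let $\ell_0=1$, $\ell_1=2$, and for $j\ge1$,
\[
N_j=2\ell_j(2\ell_j^3)^{K\ell_j},\qquad\ell_{j+1}=N_j^3 .
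\]
Then $\ell_{j+1}\ge2\ell_j$ and
\begin{equation}\label{e:ell}
\ell_j\le\log\ell_{j+1}\le C\ell_j\log\ell_j .
\end{equation}

\emph{Step 1: the law of a particle.} Define stationary $\{0,1\}$-valued sequences $X^{(j)}$ recursively. Start from $X^{(0)}\equiv1$, and for $j\ge1$ make the following independent choices.
\begin{itemize}
\item Choose $p$ uniformly among the primes in $(\ell_j^3,2\ell_j^3]$.
\item Draw i.i.d.\ words $B_0,B_1,\dots$ of length $\ell_j$. With probability $\ell_{j-1}/\ell_j$ a word is a copy of $(X^{(j-1)}_k)_{0\le k<\ell_j}$, and otherwise it is zero.
\item Choose $U$ uniformly in $\{0,\dots,\ell_j-1\}$.
\end{itemize}
Cut $\Z$ into blocks $\{q\ell_j-U,\dots,(q+1)\ell_j-U-1\}$, $q\in\Z$, and write the word $B_{q\bmod p}$ on block $q$. The resulting sequence $X^{(j)}$ is stationary and $p\ell_j$-periodic. By induction, $\P(X^{(j)}_k=1\mid p,U)=1/\ell_j$. Let $\lambda_j$ be $\ell_j$ times its law.

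For a window $W$ of $L$ consecutive sites, let $\lambda_j^W$ be the projection of $\lambda_j$ to $\{0,1\}^W$, with the zero word removed. Conditionally on $U$, this measure has mass at most $L$, and it equals $\lambda^W_{j-1}$ if $W$ lies in one block. The latter fails with probability at most $L/\ell_j$. So, in $\ell^1$ norm, $\|\lambda^W_j-\lambda^W_{j-1}\|\le2L^2/\ell_j$.

The limits as $j\to\infty$ define a finitely additive function on the compact open subsets of $\{0,1\}^\Z\setminus\{0\}$. By compactness, it extends to a $\sigma$-finite measure $\lambda$. This measure is shift invariant, $\lambda\{x_0=1\}=1$, and
\begin{equation}\label{e:tv}
\|\lambda^W-\lambda^W_j\|\le4L^2/\ell_{j+1}.
\end{equation}

\emph{Step 2: overlaps.} Let $\chi_j(n)=\lambda_j\{x_0=x_n=1\}$ and $\chi(n)=\lambda\{x_0=x_n=1\}=\lim_j\chi_j(n)$. Fix $1\le n<\ell_{j+1}$. The indices of the blocks containing $0$ and $n$ differ by some $q\in[0,n]$, which depends only on $U$. Conditionally on $(p,U)$, the quantity $\ell_j\P(X^{(j)}_0=X^{(j)}_n=1)$
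\begin{itemize}
\item equals $\chi_{j-1}(n)$ if $q=0$, which requires $n<\ell_j$;
\item equals $1/\ell_j$ if $p\nmid q$, by independence;
\item is at most $1$ in all cases.
\end{itemize}
An integer $1\le q\le n$ has at most $\log n/\log\ell_j^3$ prime factors above $\ell_j^3$. By Chebyshev's estimate, $p$ is chosen among at least $c_0\ell_j^3/\log\ell_j^3$ primes, for an absolute constant $c_0>0$. By \eqref{e:ell}, the probability that $p\mid q$ is therefore at most $\log n/(c_0\ell_j^3)\le C/\ell_j$. Hence
\[
\chi_j(n)\le1_{\{n<\ell_j\}}\chi_{j-1}(n)+C/\ell_j,\qquad1\le n<\ell_{j+1}.
\]
For $\ell_i\le n<\ell_{i+1}$, iteration gives $\chi(n)\le C\sum_{j\ge i}1/\ell_j\le2C/\ell_i$. For large $n$ in this range, \eqref{e:ell} gives
\[
\frac{\log n}{\log\log n}\le\frac{\log\ell_{i+1}}{\log\log\ell_{i+1}}\le C\ell_i .
\]
Thus $\chi(n)=O(\log\log n/\log n)$.

\emph{Step 3: the process.} Let $\Pi$ now be a Poisson random measure with intensity $\rho\otimes\lambda$, and set
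\[
Y_k=c+\int u\,x_k\big[\Pi(du,dx)-1_{\{|u|\le1\}}\rho(du)\lambda(dx)\big].
\]
This process is stationary and infinitely divisible. For the appropriate $c$ it has the required marginal law, and it is symmetric $\alpha$-stable if that law is. Each of the two set differences of $\{x_0=1\}$ and $\{x_n=1\}$ has $\lambda$-measure $1-\chi(n)$. Therefore
\[
E(n)=|\varphi|^{2(1-\chi(n))}-|\varphi|^2,\qquad|\varphi|=\exp\Big\{-\int(1-\cos u)\,\rho(du)\Big\}<1.
\]
So $0\le E(n)=O(\log\log n/\log n)$, and $Y$ is mixing by \eqref{e:crit}.

Write $Y_k=c'+J_k+R_k$, where $J_k$ is the sum of $ux_k$ over the points of $\Pi$ with $|u|>\eta$, and $R_k$ is the compensated integral over $|u|\le\eta$. The process $R$ is mixing for the same reason as $Y$, and $\E|R_0|\le\varepsilon/4$.

\emph{Step 4: recurrence.} Let $\mathcal E_j$ be the event that, for some $n\in(N_j/4,N_j/2]$, we have $J_{k+n}=J_k$ for all $0\le k\le N_j-n$. The total variation distance between two Poisson laws is at most the norm of the difference of their intensities. So, by \eqref{e:tv}, replacing $\lambda$ with $\lambda_j$ changes $\P(\mathcal E_j)$ by at most $4m(N_j+1)^2/N_j^3$.

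After this replacement, $J$ is a sum of a Poisson number of sequences, with mean $m\ell_j$. Each has period $p\ell_j$ for some $p\le2\ell_j^3$. By Chebyshev's inequality, there are at most $K\ell_j$ of them, except with probability at most $m/\ell_j$. They then have a common period of at most
\[
\ell_j(2\ell_j^3)^{K\ell_j}=N_j/2,
\]
and some multiple of it lies in $(N_j/4,N_j/2]$. Thus $\sum_j\P(\mathcal E_j^c)<\infty$, and a.s.\ $\mathcal E_j$ occurs for all large $j$.

Let $n_j$ be the smallest lag witnessing $\mathcal E_j$, or $N_j/2$ if there is none. On $\mathcal E_j$ we have $Y_{k+n_j}-Y_k=R_{k+n_j}-R_k$ for $0\le k\le N_j-n_j$. Hence the first term of $\widehat E_{N_j}(n_j)$ differs from $1$ by at most $4N_j^{-1}\sum_{k=0}^{N_j}|R_k|$. By the ergodic theorem, this tends to $4\E|R_0|\le\varepsilon$, and the second term tends to $|\varphi|^2$. \qed

\subsection{Proof of Proposition \ref{p:generic}}

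Let $\widehat E_{N,1}(n)$ be the first term of \eqref{e:stat}, and let
\[
Z_N=\max_{0\le n\le N/2}\big(\operatorname{Re}\widehat E_{N,1}(n)-e^{\gamma(n)-1}\big).
\]
The law of $Z_N$ depends weakly continuously on $\mu$. Hence the set $\mathcal U_j$ of spectral measures for which $\P(Z_N>1/8)>1-1/j$ for some $N\ge j$ is open. We show that it is dense.

Every symmetric probability measure can be approximated by measures $(2K)^{-1}\sum_{i=1}^K(\delta_{\theta_i}+\delta_{-\theta_i})$, with $K$ arbitrarily large and $1,\theta_1,\dots,\theta_K$ rationally independent. For such a measure,
\[
Y_k=K^{-1/2}\sum_i\operatorname{Re}\big(\zeta_ie^{2\pi\im k\theta_i}\big),
\]
where the real and imaginary parts of the $\zeta_i$ are independent standard normal variables. Since $\cos u\ge1-u^2/2$, for every $n$,
\begin{equation}\label{e:low}
\liminf_{N\to\infty}\operatorname{Re}\widehat E_{N,1}(n)\ge1-\frac1{4K}\sum_i|\zeta_i|^2\,|e^{2\pi\im n\theta_i}-1|^2 .
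\end{equation}
Let $A=\{i:|\zeta_i|\le1\}$ and $\alpha=\#A/K$. By Kronecker's theorem, there are positive lags along which $e^{2\pi\im n\theta_i}$ tends to $-1$ for $i\in A$ and to $1$ for $i\notin A$. Along these lags, the right-hand side of \eqref{e:low} has a limit of at least $1-\alpha$, while $e^{\gamma(n)-1}\to e^{-2\alpha}$. Therefore
\[
\liminf_{N\to\infty}Z_N\ge1-\alpha-e^{-2\alpha}.
\]
As $K\to\infty$, $\alpha\to1-e^{-1/2}$ in probability, and the lower bound tends in probability to $0.151\ldots>1/8$. By Fatou's lemma, the approximating measure belongs to $\mathcal U_j$ when $K$ is large.

The atomless measures form a dense $G_\delta$ set, and their Gaussian processes are ergodic. Intersect this set with $\bigcap_j\mathcal U_j$. For $\mu$ in the intersection, the second term of \eqref{e:stat} tends to $e^{-1}$ a.s., and $E(n)=e^{\gamma(n)-1}-e^{-1}$. The claim follows. \qed

\end{document}
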